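# On Separating Worlds in Three-Valued Modal Logic: the Cost of Compressing Four Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Song and Tojo obtain weak Kleene modal logics by compressing a four-valued semantics into three values. We determine what this compression costs when worlds of an arbitrary finite model are compared under their deontic semantics. In the worst case, the shortest formula separating two inequivalent worlds of an $n$-world model has tree size $\exp\exp((1+o(1))\sqrt{n\ln n})$, and deciding equivalence is PSPACE-complete. Both lower bounds hold with one propositional letter on serial frames. Before compression, singly exponential formulae suffice and equivalence is coNP-complete. Equivalence is in P for their epistemic semantics, and for the deontic one on reflexive, transitive, symmetric or Euclidean frames. Finally, we keep the deontic modality and let conjunction and disjunction range over Kleene's regular tables. With the letters given as part of the input, equivalence is in P if some table is strong, PSPACE-complete if both are weak, and EXPTIME-complete otherwise.

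**Keywords:** Three-valued logic · Four-valued logic · Modal logic · Weak Kleene logic · Bisimulation · Formula size.

## 1 Introduction

In classical modal logic, two worlds of a finite model satisfy the same formulae exactly when they are bisimilar [14], and this can be decided in polynomial time. If the model has $n$ worlds, then inequivalent worlds are separated by a formula of modal depth below $n$. The formula may have to be exponentially long [12, 24], but it has polynomial size once subformulae are shared (see [18]).

One would like to know how much of this survives a third truth value. For a broad class of finitely-valued modal logics, validity and consequence have their classical complexity [1]. Over weak Kleene logic, where the third value spreads to every compound containing it, modal systems have been studied axiomatically and algebraically [5, 6, 10]. Closest to our question, Bílková et al. [4] show that the Hennessy–Milner property fails for a three-valued epistemic logic on simplicial complexes, and restore it by adding atoms. For separating formulae, Bordais and Neider [7] give a general upper bound that applies to three-valued semantics, but it is exponential even with sharing.

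Wang, Song and Tojo [23] derive weak Kleene modalities from four values. A formula receives two independent bits, and the pair is then compressed into one of three values. This yields a deontic Semantics I and an epistemic Semantics II, both of which they axiomatize. They expect many properties of classical modal logic to be inherited, and they name bisimulation and complexity as topics for further study.

We show how far that inheritance goes for the comparison of worlds. To our knowledge, no bounds specific to these semantics were known. The table gives our results for models with $n$ worlds.

| Semantics | Deciding equivalence | Worst-case size of a shortest separating formula |
|---|---|---|
| I, before compression | coNP-complete | $2^{O(n\log n)}$ |
| **I** | **PSPACE-complete** | $\exp\exp\big((1+o(1))\sqrt{n\ln n}\big)$, **tight** |
| I, on reflexive, transitive, symmetric or Euclidean frames | in P | $2^{O(n^2\log n)}$ |
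| II | in P | $2^{O(n\log n)}$ |

The gap between the first two rows arises because compression lets the second bit hide the first. A model can make a letter readable only at widely spaced modal depths, and any separating formula must then carry information across the whole distance. The third row shows that the S4 variants considered in [23] escape this effect.

Section 2 fixes the semantics and characterizes equivalence by a layered bisimulation. Section 3 proves the bound on formula size, and Section 4 the complexity results. Section 5 classifies the other regular propositional bases, and Section 6 concludes.

## 2 Three-Valued Semantics & Auxiliary Layered Bisimulation

The first three definitions follow [23], restricted to finite models and finitely many letters.

**Definition 1 (Language and Models).** Let $\mathbf P$ be a finite non-empty set of letters. Formulae are given by
$$A::=p\mid\neg A\mid A\land A\mid A\lor A\mid\Box A\qquad(p\in\mathbf P),$$
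and $\Diamond$ abbreviates $\neg\Box\neg$. A model is a triple $\mathfrak M=(S,R,V)$, where $S$ is finite and non-empty, $R\subseteq S\times S$, and $V:S\times\mathbf P\to\{T,U,F\}$.

We write $n=|S|$, and we say that $x$ *sees* $y$ when $xRy$. The *size* of a formula is the number of nodes of its syntax tree. The *depth* of an occurrence of a letter is the number of boxes above it.

**Definition 2 (Semantics I).** A compound formed by $\neg$, $\land$ or $\lor$ is $U$ if some argument is $U$, and has its classical value otherwise. The formula $\Box A$ is $U$ at $s$ if $A$ is $U$ at some successor, $T$ if $A$ is $T$ at all successors, and $F$ otherwise.

The *four-valued semantics* behind Definition 2 takes values in $\{T_1,F_1\}\times\{T_2,F_2\}$. Its first coordinate is evaluated classically. The second coordinate of a propositional compound is $T_2$ iff those of all its arguments are, and that of $\Box A$ is $T_2$ iff that of $A$ is $T_2$ at all successors. *Compression* sends $(T_1,T_2)$ to $T$, $(F_1,T_2)$ to $F$, and the other two pairs to $U$. It turns this semantics into Semantics I.

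**Definition 3 (Semantics II).** Here models must satisfy the following condition: if $V(s,p)\ne U$ and $sRt$, then $V(t,p)\ne U$. The propositional clauses are unchanged. The formula $\Box A$ is $U$ at $s$ if $A$ is $U$ at $s$. Otherwise it is $T$ if $A$ is $T$ at all successors, and $F$ if not.

Semantics I is meant unless we say otherwise.

**Definition 4 (Separation).** A formula *separates* two worlds if it has different values at them. Worlds $s,t$ are *equivalent*, written $s\equiv t$, if no formula separates them. The *equivalence problem* asks whether $s\equiv t$, given $\mathbf P$, $\mathfrak M$, $s$ and $t$.

If $A$ separates two worlds of a three-valued model, then $A$ or $\neg A$ is $T$ at exactly one of them. So equivalence also means satisfying the same formulae in the sense of [23].

The *profile* of $s$ is the sequence of sets
$$P_d(s)=\{p\in\mathbf P\mid V(t,p)\ne U\text{ whenever }sR^dt\}\qquad(d\ge0).$$
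Let $\mathfrak M^+$ be the two-valued model obtained from $\mathfrak M$ by changing every $U$ to $T$.

**Lemma 1 (Profile Lemma).** A formula $A$ is $U$ at $s$ iff for some $d$, a letter outside $P_d(s)$ occurs in $A$ at depth $d$. Otherwise the value of $A$ at $s$ is its classical value in $\mathfrak M^+$.

*Proof.* Use induction on $A$. Letters and propositional connectives are immediate. For $\Box B$, the first assertion follows from $P_{d+1}(s)=\bigcap_{sRt}P_d(t)$, where the empty intersection is $\mathbf P$. If $\Box B$ is not $U$, then $B$ has its classical value at every successor, so $\Box B$ has its classical value too. ∎

Thus the usable vocabulary varies with depth, and we adapt bisimulation accordingly.

**Definition 5 (Layered Bisimulation).** Fix a two-valued model and a *schedule*, that is, a sequence $(Q_d)_{d\ge0}$ of subsets of $\mathbf P$. A *horizon* is a number $h$ with $Q_h\ne\emptyset$. For a horizon $h$, define equivalence relations $E^h_h,\dots,E^h_0$ as follows:

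- $xE^h_hy$ iff $x,y$ agree on the letters in $Q_h$.
- For $d<h$, $xE^h_dy$ iff $x,y$ agree on the letters in $Q_d$ and their successor sets meet the same $E^h_{d+1}$-classes.

A formula *fits* $(d,h)$ if every occurrence of a letter $p$ at depth $e$ satisfies $d+e\le h$ and $p\in Q_{d+e}$.

**Lemma 2 (Definability).** Worlds related by $E^h_d$ agree on all formulae fitting $(d,h)$. Every $E^h_d$-class is defined by such a formula of size at most $(6n)^{h-d+1}$. Consequently $E^{h'}_d\subseteq E^h_d$ for all horizons $h'\ge h\geq d$.

*Proof.* The first assertion follows by induction on formulae, because if $\Box B$ fits $(d,h)$, then $d<h$ and $B$ fits $(d+1,h)$.

For the second, use downward induction on $d$ and put $\sigma=(6n)^{h-d}$. If there is only one class, take $\Box^{h-d}(p\lor\neg p)$ with $p\in Q_h$. Otherwise fix $x$. For each $y$ outside its class, there is a fitting formula of size at most $\sigma+3$ that is true at $x$ and false at $y$. It is a literal over $Q_d$, or $\Diamond C$ or $\Box\neg C$ for a formula $C$ defining an $E^h_{d+1}$-class. The conjunction of these formulae defines the class of $x$, and its size is at most $n(\sigma+4)\le6n\sigma$.

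The last assertion holds because a formula fitting $(d,h)$ also fits $(d,h')$. ∎

**Lemma 3 (Stabilization).** Suppose $\pi\geq1$ and $Q_{d+\pi}=Q_d$ for all $d\ge\iota$. If $(x,y)\notin E^h_0$ for some horizon $h$, then this holds for some horizon $h<\iota+n\pi$.

*Proof.* This is trivial if all horizons are below $\iota$. Otherwise choose a horizon $a$ with $\iota\le a<\iota+\pi$, and put $G_k=E_a^{a+k\pi}$. Periodicity gives $E_{a+\pi}^{a+(k+1)\pi}=G_k$. Hence $G_{k+1}$ is obtained from $G_k$ by an operation that does not depend on $k$, namely $\pi$ steps of Definition 5.

By Lemma 2 the sequence $(G_k)$ decreases. It is constant from its first repetition, and a strictly decreasing chain of equivalence relations on $n$ points has at most $n$ members. So it is constant from $k=n-1$ on. Since $G_k$ determines $E_0^{a+k\pi}$, the horizon $a+(n-1)\pi$ gives the finest of all the relations $E_0^h$. ∎

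Landau's function $g(n)$ is the greatest least common multiple of positive integers with sum at most $n$. We use two known facts.

- **(F1)** $\ln g(n)=(1+o(1))\sqrt{n\ln n}$ [17].
- **(F2)** For each strongly connected component of $R$ containing a cycle, take the greatest common divisor of the lengths of its closed walks. Let the *period* $\pi$ of $R$ be the least common multiple of these numbers, or $1$ if there are none. Then $R^{d+\pi}=R^d$ for all $d\ge n^2$ [11, 19].

The numbers in (F2) have sum at most $n$, so $\pi\le g(n)$.

**Theorem 1 (Characterization).** Let $R$ have period $\pi$. Then $s\equiv t$ iff both of the following hold:

1. $s$ and $t$ have the same profile.
2. In $\mathfrak M^+$, with this profile as the schedule, $sE^h_0t$ for every horizon $h$.

It suffices to check depths below $n^2+\pi$ in (1), and horizons below $n^2+n\pi$ in (2). Inequivalent worlds are separated by a formula of modal depth below $n^2+n\pi$ and size at most $(6n)^{n^2+n\pi}$.

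*Proof.* If the profiles differ on a letter $p$, then by (F2) they do so at some $d<n^2+\pi$, and $\Box^dp$ is $U$ at exactly one of $s,t$. Suppose they coincide. By Lemma 1, a formula that fits $(0,h)$ for some horizon $h$ has its classical values at both worlds, and every other formula is $U$ at both. Now apply Lemma 2, and Lemma 3 with $\iota=n^2$. ∎

## 3 Separating Worlds: Part I (Formula Size)

We first build models with sparse profiles. The use of parallel cycles is a standard device for unary automata [9, 22].

**Definition 6 (Clock).** Let $\mathfrak G$ be a serial two-valued model over $\mathbf P=\{p\}$, with worlds $x,y$. Let $m_1,\dots,m_k$ be positive integers with least common multiple $L$. To *attach a clock* at $x,y$, add the following worlds:

- For each $i$, a cycle of worlds $c_{i,j}$ with $j\in\mathbb Z/m_i\mathbb Z$, where $c_{i,j}$ sees only $c_{i,j+1}$.
- A world $s$ seeing $x$ and every $c_{i,1}$.
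- A world $t$ seeing $y$ and every $c_{i,1}$.

The letter $p$ is $T$ at each $c_{i,0}$, and $U$ at the other new worlds.

The resulting model is serial. After $d\ge1$ steps from $s$ or $t$, the world reached on cycle $i$ is $c_{i,d}$. Therefore
$$P_d(s)=P_d(t)=\begin{cases}\{p\}&\text{if $d$ is a positive multiple of $L$},\\ \emptyset&\text{otherwise.}\end{cases}\tag{1}$$

Next we need a fixed model in which every further level of depth multiplies the size of a separating formula. We fold the layered Fibonacci example of Wißmann et al. [24], which goes back to Figueira and Gorín [12], into a single layer. We also duplicate one world, so that one letter is enough.

**Definition 7 (Core).** The two-valued model $\mathfrak C$ is given by this table.

| World | Successors | Value of $p$ |
|---|---|---|
| $x$ | $x,y,z$ | $F$ |
| $y$ | $y,z'$ | $T$ |
| $z$ | $x,z$ | $F$ |
| $z'$ | $x,z$ | $T$ |

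Let $\mathcal F_d$ be the set of formulae in which every occurrence of a letter has depth at least $d$. Let $f_1=f_2=1$ and $f_{d+2}=f_{d+1}+f_d$.

**Lemma 4 (Growth Lemma).** For $d\ge1$, every $A\in\mathcal F_d$ that separates $x$ from $y$ in $\mathfrak C$ has size at least $f_d$. If $A$ also separates $x$ from $z$, then it has size at least $f_{d+1}$.

*Proof.* The case $d=1$ is trivial. Let $d\geq 1$ and $A\in\mathcal F_{d+1}$. Then $A$ is a Boolean combination of components $\Box B$ with $B\in\mathcal F_d$. Each such $B$ agrees at $z$ and $z'$, because these worlds have the same successors. Writing $B(w)$ for the value of $B$ at $w$, we obtain
$$\begin{aligned}(\Box B)(x)&=B(x)\land B(y)\land B(z),\\(\Box B)(y)&=B(y)\land B(z),\\(\Box B)(z)&=B(x)\land B(z).\end{aligned}$$

If $A$ separates $x$ from $y$, then so does some component $\Box B$. This forces the values of $B$ at $(x,y,z)$ to be $(F,T,T)$. By the induction hypothesis, $B$ has size at least $f_{d+1}$.

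If $A$ also separates $x$ from $z$, then so does some component $\Box B'$. This forces the values of $B'$ to be $(T,F,T)$. Thus $B'\ne B$, and $B'$ has size at least $f_d$. The two components together have size at least $f_{d+2}$. ∎

**Theorem 2 (Lower Bound).** For $n\ge8$, put $L=g(n-6)$. There is a serial $n$-world model over one letter, with worlds $s\not\equiv t$, such that every separating formula has modal depth at least $L$ and size at least $f_{L-1}$. In every four-valued model that compresses to it, $s$ and $t$ are separated by $\Diamond(\Diamond p\land\Diamond\neg p)$.

*Proof.* Choose cycle lengths with sum $n-6$ and least common multiple $L\geq2$, padding with cycles of length one. Attach this clock to $\mathfrak C$ at $x,y$, and call the result $\mathfrak M$. Define
$$X_1=\Diamond p\land\Diamond\neg p,\qquad Y_1=\Box p,\qquad X_{d+1}=\Diamond X_d\land\Diamond Y_d,\qquad Y_{d+1}=\Box\neg X_d.$$

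By induction, $X_d$ defines $\{x\}$ in $\mathfrak C$ and $Y_d$ defines $\{y\}$. Indeed, the worlds seeing $x$ are $x,z,z'$, and those seeing $y$ are $x,y$. Under any two-valued valuation, $X_1$ is false on the cycles, since their worlds have one successor each. By induction every $X_d$ is false there.

Hence $\Diamond X_d$ is classically true at $s$ and false at $t$, however the values $U$ are replaced. Taking $d=1$ proves the four-valued assertion. In $\Diamond X_{L-1}$ all letters occur at depth $L$. By (1) and Lemma 1, this formula separates $s$ and $t$ in $\mathfrak M$.

Conversely, let $A$ separate $s$ and $t$. By (1) and Lemma 1, $A$ is $U$ at neither world, it belongs to $\mathcal F_L$, and it separates them in $\mathfrak M^+$. In particular its modal depth is at least $L$. Some component $\Box B$ of $A$, with $B\in\mathcal F_{L-1}$, also separates them in $\mathfrak M^+$. The successor sets of $s,t$ differ only in $x$ versus $y$, so $B$ separates $x$ from $y$ in $\mathfrak C$. Lemma 4 gives the bound on size. ∎

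Let $\mathrm{Size}(n)$ be the maximum, over inequivalent pairs in $n$-world models, of the least size of a separating formula. Define $\mathrm{Depth}(n)$ likewise for modal depth.

**Theorem 3 (Tight Bounds).** Under Semantics I,
$$\mathrm{Depth}(n)=\exp\big((1+o(1))\sqrt{n\ln n}\big),\qquad \mathrm{Size}(n)=\exp\exp\big((1+o(1))\sqrt{n\ln n}\big).$$
The same holds for serial models over one letter.

*Proof.* For $n\ge8$, Theorems 1 and 2 give
$$g(n-6)\le\mathrm{Depth}(n)<n^2+ng(n),\qquad f_{g(n-6)-1}\le\mathrm{Size}(n)\le(6n)^{n^2+ng(n)}.$$
Apply (F1) and $\ln f_d=\Theta(d)$. ∎

*Remark 1.* A formula of modal depth $L$ has more than $L$ distinct subformulae. So, in contrast to the classical case, sharing subformulae does not yield separating formulae of polynomial size.

## 4 Separating Worlds: Part II (Complexity)

The long gaps in (1) also leave room for a computation. We encode it by iterated monotone rules, as in the hardness of emptiness for one-letter alternating automata (see [15]). The rules are then simulated by bisimulation gadgets in the spirit of [3].

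A *rule* over a finite set of atoms has an atom as its *head* and a non-empty set of atoms as its *body*. A set of rules determines a monotone operator
$$\Phi(X)=\{\mathrm{head}(r)\mid \mathrm{body}(r)\subseteq X\},$$
which satisfies $\Phi(\emptyset)=\emptyset$.

**Lemma 5 (Iteration Lemma).** Fix a language in PSPACE. From an input word one can compute in polynomial time a set of rules, a set $I$ of atoms, an atom $o$ and a binary number $J\geq1$, such that for all $j\ge J$:

- If the word is in the language, then $o\in\Phi^j(I)$.
- If it is not, then $\Phi^j(I)=\emptyset$.

*Proof.* Take a deterministic one-tape machine that always halts and stays within polynomially many cells $1,\dots,k$. Let $\Delta$ be the set of cell contents, namely tape symbols and state–symbol pairs. The atoms are $o$ and the pairs in $\{1,\dots,k\}\times\Delta$. The set $I$ describes the initial configuration.

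For each cell $i$, consider all assignments of contents to the existing cells among $i-1,i,i+1$ that contain at most one state and no halting state. Each is the body of a rule whose head gives the next content of cell $i$. Add rules with head $o$ and a one-atom body, where that atom is $o$ or contains the accepting state.

Up to the halting time $\tau<|\Delta|^k$, the set $\Phi^j(I)$ describes the $j$-th configuration. If the machine accepts, then $o$ appears at time $\tau+1$ and stays. If it rejects, then $\Phi^{\tau+1}(I)$ contains neither $o$, nor a state, nor an atom for the scanned cell. Neither $o$ nor a state can appear later, and in each round the set of cells without atoms spreads to its neighbours. Thus $\Phi^{\tau+k}(I)=\emptyset$. Take $J=|\Delta|^k+k$. ∎

**Theorem 4 (PSPACE-Completeness).** The equivalence problem for Semantics I is PSPACE-complete, even for serial models over one letter.

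*Proof.* For membership, run through the depths and horizons in Theorem 1. They are below $n^2+n\cdot n!$, so they have polynomially many bits. Each $R^d$ can be computed by repeated squaring. Each $E^h_0$ can be computed downwards from $E^h_h$ while storing two relations at a time.

For hardness, take the data of Lemma 5.

*The model.* Each atom $a$ gives two worlds $a^0,a^1$ of *sort* $a$. Each rule $r$ gives a world $r^*$ and worlds $r^b$ for $b\in\mathrm{body}(r)$, all of sort $r$. We call these the *main worlds*. They are connected as follows:

- $a^0$ sees every $r^b$ with $\mathrm{head}(r)=a$ and $b\in\mathrm{body}(r)$.
- $a^1$ sees the same worlds, and also every $r^*$ with $\mathrm{head}(r)=a$.
- $r^*$ sees $c^0$ for every $c\in\mathrm{body}(r)$.
- $r^b$ sees $b^1$, and sees $c^0$ for every $c\in\mathrm{body}(r)\setminus\{b\}$.

Number the sorts $2,\dots,N$, and add worlds $e_0,\dots,e_N,e_\infty$. Each of $e_0,e_\infty$ sees only itself. For $1\le i\le N$, the world $e_i$ sees $e_{i-1}$ and $e_\infty$. Every main world of sort $i$ also sees $e_0$, $e_i$ and $e_\infty$. The letter $p$ is $T$ at $e_\infty$ and at $a^1$ for $a\in I$, and is $F$ elsewhere.

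Attach a clock at $o^0,o^1$ whose cycle lengths are the first $m$ odd primes. Write their product as $L=2\ell+1$. Since $L\ge3^m$, a polynomially bounded $m$ ensures $\ell\ge J$. The sum of these primes is polynomial in $m$, so the resulting model $\mathfrak M$ is computable in polynomial time.

We apply Theorem 1 with the schedule (1). For a given horizon $h$, put
$$D_d=\{a\mid(a^0,a^1)\notin E^h_d\}.$$

*Suppose the input is rejected.* By Lemma 2 it suffices to prove $sE^h_0t$ when $h$ is an odd multiple of $L$. Let $I_d=I$ if $L$ divides $d$, and $I_d=\emptyset$ otherwise. We claim that for odd $d\le h-2$,
$$D_d\subseteq\Phi(D_{d+2})\cup I_d.\tag{2}$$

Let $a$ lie outside the right-hand side. Each rule $r$ with head $a$ has some $b\in\mathrm{body}(r)\setminus D_{d+2}$. The worlds $r^*,r^b$ agree on $p$, and their successor sets differ only in $b^0$ versus $b^1$. Hence $r^*E^h_{d+1}r^b$. It follows that the successor sets of $a^0,a^1$ meet the same classes. Since $a\notin I_d$, these two worlds also agree on the letters scheduled at depth $d$. This proves (2).

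Now $D_h=I$. If $d\ge3L$ is an odd multiple of $L$ with $D_d\subseteq I$, then $L$ applications of (2) give
$$D_{d-2L}\subseteq\Phi^L(I)\cup I=I.$$
Thus $D_L\subseteq I$, and $\ell$ further applications give $D_1\subseteq\Phi^\ell(I)=\emptyset$. In particular $o^0E^h_1o^1$, so $sE^h_0t$. Therefore $s\equiv t$.

*Suppose the input is accepted.* Choose a horizon $h\ge L+N+2$. We first show that for $d\le L$, the worlds of each sort form a union of $E^h_d$-classes.

For $j<h$, put $Z_j=\Box^{h-j}\neg p$. In $\mathfrak M^+$ this formula defines $\{e_0\}$, because every other world has a path of each positive length to a world satisfying $p$. As $e_0$ has a loop, $\Diamond^iZ_j$ says that the distance to $e_0$ is at most $i$. Hence
$$\Diamond Z_{d+1}\land\Diamond\big(\Diamond^iZ_{d+i+1}\land\neg\Diamond^{i-1}Z_{d+i}\big)$$
says that the current world sees $e_0$ and also sees a world at distance exactly $i$ from $e_0$. All main worlds have distance $1$. So for $2\le i\le N$, the formula defines the set of main worlds of sort $i$. It fits $(d,h)$, and Lemma 2 applies.

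Next, for odd $d\le L-2$ we have
$$\Phi(D_{d+2})\subseteq D_d.\tag{3}$$
Indeed, let $r$ have head $a$ and body contained in $D_{d+2}$. For each $b$ in its body, the only successor of $r^*$ of sort $b$ is $b^0$, while that of $r^b$ is $b^1$. Hence $(r^*,r^b)\notin E^h_{d+1}$. The worlds $r^b$ are the only successors of $a^0$ of sort $r$. So no successor of $a^0$ matches the successor $r^*$ of $a^1$, and $a\in D_d$.

Since $I\subseteq D_L$, (3) gives $o\in\Phi^\ell(I)\subseteq D_1$. The only successors of $s$ and $t$ of sort $o$ are $o^0$ and $o^1$, respectively. Thus $(s,t)\notin E^h_0$, and $s\not\equiv t$.

As PSPACE is closed under complement, hardness follows. ∎

Consequently, unless NP = PSPACE, equivalence under Semantics I is not captured on finite models by any notion of bisimulation whose witnesses have polynomial size and can be checked in polynomial time.

We now establish the remaining rows of the table in Section 1.

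**Theorem 5 (Easier Cases).**

1. Under the four-valued semantics, equivalence is coNP-complete, and separating formulae of size $2^{O(n\log n)}$ suffice.
2. Under Semantics I on reflexive, transitive, symmetric or Euclidean frames, equivalence is in P, and size $2^{O(n^2\log n)}$ suffices.
3. Under Semantics II, equivalence is in P, and size $2^{O(n\log n)}$ suffices.

*Proof.* For a constant non-empty schedule, Lemmas 2 and 3 give the classical facts that equivalence is in P and that size $(6n)^n$ suffices.

(1) The second coordinate of a formula is $F_2$ exactly where its compressed value is $U$. So two worlds are equivalent iff they are classically equivalent in the first coordinate and have the same profile after compression. A difference of profiles is witnessed by some $d<n^2+g(n)$, which can be guessed in binary and checked by repeated squaring. In that case some $\Box^dp$ separates the worlds. This proves both upper bounds.

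For hardness, we use that universality of nondeterministic automata over a one-letter alphabet is coNP-complete [22]. View such an automaton, with initial state $s$, as a frame. Make it serial by adding a non-final sink seen by all states, including itself. Add a separate world $t$ that sees only itself. Let $p$ be $(T_1,F_2)$ at $t$ and at the final states, and $(T_1,T_2)$ elsewhere. All worlds are bisimilar in the first coordinate. The profiles of $s$ and $t$ agree iff every word is accepted.

(2) In each of these frames, every world on a cycle lies on a closed walk of length one or two. Thus $\pi\le2$, and Theorem 1 applies.

(3) Put $Q(s)=\{p\mid V(s,p)\ne U\}$. By induction, a formula is $U$ at $s$ iff it contains a letter outside $Q(s)$. Since $Q$ grows along $R$, every other formula has its classical value in $\mathfrak M^+$. So $s\equiv t$ iff $Q(s)=Q(t)$ and the two worlds agree classically on all formulae over this set. ∎

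*Remark 2.* Consider the frame classes defined by combinations of seriality, reflexivity, transitivity, symmetry and Euclideanness. By Theorems 3 and 5, the doubly exponential growth occurs in exactly two of them, namely all frames and serial frames.

## 5 Separating Worlds: Part III (Other Connectives)

We now keep the box of Semantics I and change the propositional base.

**Definition 8 (Regular Tables).** A three-valued table for a classical connective is *regular* if it is classical on $\{T,F\}$, and an output other than $U$ never changes when an input $U$ is replaced by $T$ or $F$.

We recall the standard list of these tables (see [13]). Negation has only one. For conjunction, only $F\land U$ and $U\land F$ are undetermined, and each can be $F$ or $U$. The table is *weak* if both are $U$, *strong* if both are $F$, and *sequential* otherwise. The tables for disjunction are the De Morgan duals. The two sequential conjunctions differ only in the order of their arguments. We use McCarthy's, for which $F\land U=F$ and $U\land F=U$.

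With strong tables, $A\land(\neg A\lor B)$ defines sequential conjunction. With sequential tables, $(A\land B)\lor(B\land A)$ defines weak conjunction. Hence equivalence depends only on the strongest kind of table present, and two cases remain.

**Lemma 6 (Strong Tables).** With strong tables, the equivalence problem is in P.

*Proof.* We use the lattice case of the Baker–Pixley theorem [2] and propagation for max-closed constraints [16], including both short arguments. Order the values by $F<U<T$, so that $\land$ and $\lor$ are minimum and maximum. Let $\mathcal A_k$ be the set of functions $S\to\{F,U,T\}$ defined by formulae of modal depth at most $k$. Put
$$\rho_k(x,y)=\{(v(x),v(y))\mid v\in\mathcal A_k\}.$$

These relations determine $\mathcal A_k$. For suppose that $(v(x),v(y))\in\rho_k(x,y)$ for all $x,y$. Choose $v_{xy}\in\mathcal A_k$ agreeing with $v$ at $x$ and $y$. Then $v=\bigvee_x\bigwedge_yv_{xy}\in\mathcal A_k$.

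Given $\rho_k$ and lists $L_x\subseteq\{F,U,T\}$, we can decide in polynomial time whether some $v\in\mathcal A_k$ has $v(x)\in L_x$ for all $x$. Repeatedly delete $c$ from $L_x$ if, for some $y$, no $c'\in L_y$ satisfies $(c,c')\in\rho_k(x,y)$. No solution is lost. If all lists remain non-empty, then $v(x)=\max L_x$ is a solution. Indeed, $\rho_k(x,y)$ contains pairs $(v(x),c')$ and $(c,v(y))$ with $c\in L_x$ and $c'\in L_y$, so it contains their maximum $(v(x),v(y))$.

Prescribing the values of $\Box v$ at $x$ and $y$ amounts to such a list condition, once at most two witnessing successors are chosen. Hence we can compute all pairs $((\Box v)(x),(\Box v)(y))$ with $v\in\mathcal A_k$. Adding the pairs given by letters and closing under the connectives yields $\rho_{k+1}(x,y)$. The letters alone generate $\rho_0(x,y)$.

The relations increase with $k$, so all of them are unchanged in some round $k\leq9n^2$. Then $\mathcal A_{k+1}=\mathcal A_k$, and this set contains every definable function. So $s\equiv t$ iff each pair in $\rho_k(s,t)$ has equal entries. ∎

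For sequential tables we use a form of the intersection problem for deterministic top-down tree automata [20].

**Definition 9 (Good Sets).** Let $Q$ and $\Sigma$ be finite non-empty sets, let $H\subseteq Q$, and let $\delta_{a,1},\delta_{a,2}:Q\to Q$ be maps for each $a\in\Sigma$. The *good* subsets of $Q$ form the least family such that:

- Every subset of $H$ is good.
- $K$ is good if, for some $a$, both $\delta_{a,1}[K]$ and $\delta_{a,2}[K]$ are good.

**Lemma 7 (Hardness of Goodness).** Given these data and a non-empty $K_0\subseteq Q$, it is EXPTIME-hard to decide whether $K_0$ is good.

*Proof.* EXPTIME equals alternating polynomial space [8]. Take an alternating machine with a polynomial space bound and two, possibly equal, transitions for each non-halting state and scanned symbol. Let $Q$ consist of all (cell, symbol) pairs, all (state, head position) pairs, and an element $\bot$. A configuration is then a subset of $Q$, and $K_0$ is the initial one. Let $H$ consist of all (cell, symbol) pairs and the pairs with an accepting state.

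A label $a\in\Sigma$ specifies a non-halting state, a head position, a scanned symbol and transitions $\tau_1,\tau_2$. For a universal state these are the two available transitions. For an existential state they are two copies of either one. The map $\delta_{a,i}$ sends $\bot$, and every pair contradicting $a$, to $\bot$. It updates the other pairs according to $\tau_i$, with result $\bot$ if the head would leave the permitted cells.

By induction, no good set contains $\bot$. On configurations, the definition of goodness is therefore the inductive definition of acceptance. ∎

**Lemma 8 (Sequential Tables).** With sequential tables, the equivalence problem is EXPTIME-complete.

*Proof.* For membership, close the functions defined by letters under the connectives and the box. There are at most $3^n$ functions.

For hardness, take an instance from Lemma 7. We call a formula *defined* where it is not $U$.

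*The model.* First build a two-valued model $\mathfrak N$. Its worlds are $u_{b,i}$ for $b\in\{0,1\}$ and $i\in\{1,2\}$, and $v_{a,j}$ for $a\in\Sigma$ and $j\in\{0,1,2\}$. Its edges are as follows:

- $u_{0,i}$ sees all $v_{a,1}$ and $v_{a,2}$, while $u_{1,i}$ sees all $v_{a,j}$.
- $v_{a,0}$ sees $u_{0,1}$ and $u_{0,2}$.
- $v_{a,1}$ sees $u_{1,1}$ and $u_{0,2}$.
- $v_{a,2}$ sees $u_{0,1}$ and $u_{1,2}$.

We use distinct letters $p$, $l_1$, $l_2$ and $l_a$ for $a\in\Sigma$. The letter $p$ holds exactly at $u_{1,1}$ and $u_{1,2}$. The letter $l_i$ holds exactly at $u_{0,i}$ and $u_{1,i}$, and $l_a$ holds exactly at the three worlds $v_{a,j}$.

The model $\mathfrak M$ has worlds $(q,w)$ for $q\in Q$ and $w$ in $\mathfrak N$. An edge from $u_{b,i}$ to $v_{a,j}$ lifts to edges from $(q,u_{b,i})$ to $(q,v_{a,j})$. An edge from $v_{a,j}$ to $u_{b,i}$ lifts to edges from $(q,v_{a,j})$ to $(\delta_{a,i}(q),u_{b,i})$. Letters take their values from $\mathfrak N$, except that $p$ is $U$ at $(q,u_{b,i})$ when $q\notin H$.

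The successors of $(q,w)$ project onto those of $w$. Induction on formulae therefore gives:

> $(*)$ A formula defined at $(q,w)$ has there its value at $w$ in $\mathfrak N$.

Add five worlds at which all letters are $F$. For $b\in\{0,1\}$, the world $\alpha_b$ sees $K_0\times\{u_{b,1}\}$, and $\alpha_2$ sees the union of these two sets. The world $s$ sees $\alpha_0,\alpha_1$, and $t$ sees $\alpha_0,\alpha_1,\alpha_2$.

*Suppose $K_0$ is good.* For each good $K$, we construct a formula $A_K$ that is $F$ at $(q,u_{0,i})$ and $T$ at $(q,u_{1,i})$, for all $q\in K$ and both $i$. If $K\subseteq H$, take $p$. If $K$ is obtained from the good sets $K_i=\delta_{a,i}[K]$, take
$$A_K=\Diamond\Big(l_a\land\Box\neg\big((l_1\land A_{K_1})\lor(l_2\land A_{K_2})\big)\Big).$$

Since $F\land U=F$, the inner disjunction has the value of $A_{K_i}$ at $(\delta_{a,i}(q),u_{b,i})$. So the formula under $\Diamond$ is $T$ at $(q,v_{a,0})$, and $F$ at every other $(q,v_{a',j})$. Thus $A_K$ is as required. Now $\Diamond(\Diamond A_{K_0}\land\Diamond\neg A_{K_0})$ is $F$ at $s$ and $T$ at $t$.

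*Suppose $K_0$ is not good.* We use an invariant in the style of Sieber's sequentiality relations [21]. Call the following triples *critical*:

- $(K,u_{0,i},u_{1,i})$, where $K$ is not good.
- $(K,v_{a,0},v_{a,j})$, where $j\in\{1,2\}$ and $\delta_{a,j}[K]$ is not good.

We claim that if $(K,w,w')$ is critical and $A$ is defined throughout $W=K\times\{w,w'\}$, then $A$ agrees at $w,w'$ in $\mathfrak N$. The proof is by induction on $A$.

- *Letters.* Only $p$ can differ, and only for a triple of the first kind. But then $K\not\subseteq H$, so $p$ is not defined throughout $W$.
- *Connectives.* Negation is immediate. If $B\land C$ is defined on $W$, then so is $B$, and $B$ is constant on $W$ by the induction hypothesis and $(*)$. If this constant is $F$, the conjunction is false at $w$ and $w'$. If it is $T$, then $C$ is defined on $W$, and the induction hypothesis applies to $C$. Disjunction is dual.
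- *$\Box B$, first kind.* Here $B$ is defined at all $(q,v_{a,j})$ with $q\in K$. For each $a$, some $\delta_{a,j}[K]$ is not good, so $B$ agrees at $v_{a,0}$ and $v_{a,j}$. Hence $\Box B$ agrees at $u_{0,i}$ and $u_{1,i}$.
- *$\Box B$, second kind.* Here $B$ is defined on $\delta_{a,j}[K]\times\{u_{0,j},u_{1,j}\}$, so it agrees at $u_{0,j}$ and $u_{1,j}$. Hence $\Box B$ agrees at $v_{a,0}$ and $v_{a,j}$.

By the claim and $(*)$, every formula defined on all successors of $\alpha_2$ is constant on them.

A second induction shows that every formula defined at $\alpha_0$ and $\alpha_1$ has one common value at $\alpha_0,\alpha_1,\alpha_2$. Letters and negation are immediate. Boxes follow from the preceding paragraph, since $K_0\ne\emptyset$. For $B\land C$, the induction hypothesis applies to $B$. If the common value of $B$ is $F$, the conjunction is $F$ at all three worlds. If it is $T$, the hypothesis applies to $C$. Disjunction is dual.

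Hence every $\Box B$ has the same value at $s$ and $t$: either $B$ is $U$ at $\alpha_0$ or $\alpha_1$, or $B$ is constant on all three worlds. The letters agree at $s$ and $t$ as well, so $s\equiv t$.

As EXPTIME is closed under complement, hardness follows. ∎

Together these results classify all regular bases.

**Theorem 6 (Trichotomy).** Interpret $\Box$ as in Semantics I, and fix regular tables for $\neg$, $\land$ and $\lor$. Over arbitrary finite models, with the letters given as part of the input, the equivalence problem is:

1. in P, if the table for $\land$ or for $\lor$ is strong;
2. PSPACE-complete, if both are weak;
3. EXPTIME-complete, in every other case.

*Proof.* By the definability observations after Definition 8, the three cases are those of Lemma 6, Theorem 4 and Lemma 8. ∎

## 6 Conclusions and Future Work

The four-valued semantics behind Semantics I consists of two independent parts, and worlds can be compared by treating each part separately. Compression makes one part control access to the other. On arbitrary finite frames, this raises the equivalence problem from coNP-complete to PSPACE-complete. It can also turn a separating formula of constant size into one of doubly exponential size, whose double logarithm we have determined asymptotically. Among the regular propositional bases, the strong one makes equivalence tractable, while the sequential one makes it EXPTIME-complete.

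Some questions remain. Our bounds on modal depth are $g(n-6)$ and $n^2+ng(n)$, and we do not know its exact order between them. For sequential tables, we have not determined the worst-case size of separating formulae. It would also be useful to know which compressions of three or more bits keep equivalence tractable, since that would guide an extension of the method of [23] to more truth values.

## References

1. Badia, G., Caicedo, X., Noguera, C.: Frame definability in finitely-valued modal logics. arXiv:2206.12953 (2022)
2. Baker, K.A., Pixley, A.F.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. 143 (1975)
3. Balcázar, J., Gabarró, J., Sántha, M.: Deciding bisimilarity is P-complete. Formal Aspects of Computing 4 (1992)
4. Bílková, M., van Ditmarsch, H., Kuznets, R., Randrianomentsoa, R.: Bisimulation for impure simplicial complexes. arXiv:2406.16785 (2024)
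5. Bonzio, S., Vergottini, G., Zamperlin, N.: Modal weak Kleene logics: algebraic semantics and Jónsson-Tarski representation. arXiv:2611.09566 (2026)
6. Bonzio, S., Zamperlin, N.: Modal weak Kleene logics: axiomatizations and relational semantics. arXiv:2403.01274 (2024)
7. Bordais, B., Neider, D.: A framework for computing upper bounds in passive learning settings. arXiv:2504.03517 (2025)
8. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28 (1981)
9. Chrobak, M.: Finite automata and unary languages. Theoret. Comput. Sci. 47 (1986)
10. Correia, F.: Weak necessity on weak Kleene matrices. In: Advances in Modal Logic, vol. 3 (2002)
11. De Schutter, B., De Moor, B.: On the sequence of consecutive powers of a matrix in a Boolean algebra. SIAM J. Matrix Anal. Appl. 21 (1999)
12. Figueira, S., Gorín, D.: On the size of shortest modal descriptions. In: Advances in Modal Logic, vol. 8 (2010)
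13. Fitting, M.: Kleene's three valued logics and their children. Fundamenta Informaticae 20 (1994)
14. Hennessy, M., Milner, R.: Algebraic laws for nondeterminism and concurrency. J. ACM 32 (1985)
15. Jančar, P., Sawa, Z.: A note on emptiness for alternating finite automata with a one-letter alphabet. Inform. Process. Lett. 104 (2007)
16. Jeavons, P.G., Cooper, M.C.: Tractable constraints on ordered domains. Artificial Intelligence 79 (1995)
17. Landau, E.: Über die Maximalordnung der Permutationen gegebenen Grades. Archiv der Mathematik und Physik (3) 5 (1903)
18. Martens, J., Groote, J.F.: Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. arXiv:2307.05265 (2023)
19. Schwarz, Š.: On a sharp estimation in the theory of binary relations on a finite set. Czechoslovak Math. J. 20 (1970)
20. Seidl, H.: Haskell overloading is DEXPTIME-complete. Inform. Process. Lett. 52 (1994)
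21. Sieber, K.: Reasoning about sequential functions via logical relations. In: Applications of Categories in Computer Science. Cambridge University Press (1992)
22. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: Proc. STOC (1973)
23. Wang, X., Song, Y., Tojo, S.: On three-valued modal logics: from a four-valued perspective. arXiv:2209.13079 (2022)
24. Wißmann, T., Milius, S., Schröder, L.: Quasilinear-time computation of generic modal witnesses for behavioural inequivalence. arXiv:2203.11175 (2022)
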